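# Batched Thompson Sampling Can Destabilize Eleven Equal Arms, but Not Ten

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the batched Thompson sampling algorithms of Karpov and Zhang give equal arms equal numbers of pulls. These algorithms inflate the posterior variance, which is known to equalize the pulls in the sequential setting. We show that batching can undo this effect, and we find the exact threshold on the growth of the batches. From a balanced start, every schedule is stable if and only if there are at most ten arms. On Karpov and Zhang's schedule with $\log\log T$ batches, the run stays balanced if and only if there are at most eighteen. We also show that the instability does not harm inference. On every schedule of bounded growth, the studentized sample means are asymptotically normal, uniformly over the gaps.

## 1 Introduction

Karpov and Zhang [KZ21] proposed two batched versions of Thompson sampling (TS). Both multiply the posterior variance by $\alpha=\ln(2T)$, a choice made to support a union bound. The same inflation was later found to have a second effect. In the sequential setting it makes the numbers of pulls asymptotically deterministic, so that tied arms share the horizon equally and the usual confidence intervals are valid [HPK25, YZ26].

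In this paper we ask whether the batched algorithms have these properties too. An arm that has fallen behind has a wider posterior, so it wins more often and catches up. In a long batch this correction may overshoot. We determine when it does, and what happens to inference as a result.

**Multi-Armed Bandits.** There are $N\ge2$ arms and $T$ pulls. Arm $i$ has i.i.d. rewards in $[0,1]$ with mean $\mu_i$ and variance $v_i\ge v_0>0$. Let $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$, and let $n_i(t)$ be the number of pulls of arm $i$ up to time $t$. We fix $N$ and $v_0$ and let $T\to\infty$. The reward distributions may depend on $T$.

A *grid* is a deterministic sequence of integers $Nn_0=t_0<t_1<\dots<t_M=T$. For a constant $\gamma>1$, it is a *$\gamma$-grid* if $t_{r+1}\le\gamma t_r+N$ for all $r$. The *geometric grid* is $t_{r+1}=\min\{\lfloor\gamma t_r\rfloor+N,\,T\}$. With $n_0=1$ this is, up to rounding, the schedule of Batched-TS-D in [KZ21].

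**Stability.** An algorithm is *stable* [LW82] if there are deterministic $n_i^*\to\infty$ with $n_i(T)/n_i^*\to1$ in probability for every $i$. On identical arms, we call it *balanced* if $\max_{i,r}|n_i(t_r)/t_r-1/N|\to0$ in probability. Balance implies stability.

**Our Contributions.** Let $G_N$ be the maximum of $N$ independent standard normal variables, and define
$$\lambda_N=\frac{N\,(\mathbf E[G_N^2]-1)}{2(N-1)},\qquad \gamma_N=\begin{cases}\dfrac{\lambda_N+1}{\lambda_N-1}&\text{if }\lambda_N>1,\\[4pt] \infty&\text{otherwise.}\end{cases}$$
The tables of [Tei56] give $\lambda_2<\lambda_3<\dots<\lambda_{20}$, including the following values.

| $N$ | 2 | 5 | 10 | 11 | 12 | 18 | 19 | 20 |
|---|---|---|---|---|---|---|---|---|
| $\mathbf E[G_N^2]$ | 1 | 1.8000 | 2.7121 | 2.8500 | 2.9780 | 3.5970 | 3.6820 | 3.7632 |
| $\lambda_N$ | 0 | 0.5000 | 0.9512 | 1.0175 | 1.0789 | 1.3749 | 1.4155 | 1.4543 |
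| $\gamma_N$ | $\infty$ | $\infty$ | $\infty$ | 115 | 26.3 | 6.33 | 5.81 | 5.40 |

The moment $\mathbf E[G_N^2]$ is nondecreasing in $N$, because $\Pr[|G_N|>y]=1-\Phi(y)^N+\Phi(-y)^N$ is. Together with $\mathbf E[G_{25}]=1.9653$ [Har61], this gives $\lambda_N>1.43$ for all $N\ge20$. Hence
$$\lambda_N<1\ \ (N\le10),\qquad 1<\lambda_N<\sqrt2\ \ (11\le N\le18),\qquad \lambda_N>\sqrt2\ \ (N\ge19).\tag{1}$$

In Section 2 we show that $\gamma_N$ is the exact stability threshold for $\gamma$-grids on identical arms. It tends to $1$ as $N$ grows. For example, $\mathbf E[G_{200}]=2.746$ gives $\gamma_N<2$ for $N\ge200$, so even doubling the batch size is then too fast. In Section 3 we show that the schedule of Batched-TS-I is balanced exactly when $N\le18$.

In Section 4 we prove a central limit theorem that does not rely on stability. It covers every $\gamma$-grid and arbitrary gaps, and it allows $\alpha$ to diverge arbitrarily slowly.

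**Related Work.** The two grids come from [PRCS16, GHRZ19]. The regret of batched TS is studied in [KZ21, KMS21, KO21a, KO21b]. Fan and Glynn [FG21] show that batches of size $o(T)$ do not change the diffusion limit of TS.

Without inflation, TS is unstable on tied arms, both sequentially [KaZ21, Han26] and in batches [ZJM20, PK25]. In those results the reward noise moves the sampling probabilities by a constant amount. In our setting, its direct effect on any one batch tends to zero. Han [Han26] finds that for standard sequential TS the Gaussian limits occur at the stable arms, while the unstable arms follow a law given by a stochastic differential equation. The relation between stability and inference is also studied in [FHL+24], and the relation between stability and regret in [CL26].

Closest to our work, Halder, Pan and Khamaru [HPK25] proved that inflation stabilizes sequential TS when there are at most two optimal arms. Yan and Zhong [YZ26] extended this to every fixed instance, assuming $\alpha\to\infty$ and $\alpha=o(T/\ln^2T)$, and deduced asymptotic normality. They identified the negative feedback that we linearize below. We show that their stability theorem fails under batching beyond a sharp threshold. For bounded rewards, we also show that their normality theorem survives on both sides of that threshold.

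Overshooting is a familiar cause of oscillation in load balancing with stale information [Mit00] and in multiplicative weights with large steps [PPP17]. Our proof of normality uses an idea from the random-index limit theorems of Anscombe [Ans52] and Rényi [Ren60]: a sample size does no harm if it is nearly determined by a small initial part of the data.

## 2 Geometric Grids

Write $n_i^r=n_i(t_r)$, and let $\hat\mu_i^r$ be the empirical mean of arm $i$ at time $t_r$.

> **Algorithm 1** (batched TS of [KZ21], without pruning)
>
> Pull each arm $n_0$ times. Then, for $r=0,\dots,M-1$:
>
> 1. Let $X_i\sim\mathcal N(\hat\mu_i^r,\alpha/n_i^r)$ be independent, and set $q_i^r=\Pr[X_i=\max_jX_j]$.
> 2. Distribute the pulls $t_r+1,\dots,t_{r+1}$ according to $q^r$, and then observe their rewards.

Three comments complete the setup.

1. Let $s_i(t)$ be $n_0$ plus the sum of the probabilities $q_i$ in force at steps $t_0+1,\dots,t$. We allow two rules in Step 2. The *sampling rule* draws each pull independently from $q^r$. The *proportional rule*, an integer version of the rule in [KZ21], pulls an arm maximizing $s_i(t)-n_i(t-1)$, with ties broken uniformly at random. Under the first rule, $n_i-s_i$ is a martingale with bounded increments. Under the second, the numbers $n_i-s_i$ are at most $1$ and sum to zero, so $|n_i-s_i|\le N$. In both cases
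$$\mathbf E\max_{t'\le t}|n(t')-s(t')|\le C\sqrt t,\qquad \mathbf E\max_{t'\ge t}\frac{|n(t')-s(t')|}{t'}\le \frac C{\sqrt t}.\tag{2}$$
The first bound follows from Doob's inequality, and the second follows by summing over dyadic ranges.

2. We draw an infinite reward sequence for each arm in advance. Let $D_i(k)$ be the sum of the first $k$ centered rewards of arm $i$. Put $e_i(k)=D_i(k)/\sqrt{\alpha k}$ and $e_i^r=e_i(n_i^r)$.

3. We write $u=(1/N,\dots,1/N)$, $p^r=n^r/t_r$, $x^r=p^r-u$ and $\lambda=\lambda_N$. Norms are Euclidean. The positive constants $c,C$ do not depend on $T$ and may change between occurrences. "With high probability" means with probability tending to one.

**Analysis.** On identical arms the counts are exchangeable, so stability is equivalent to $x^M\to0$ in probability.

**Theorem 1.** *Let all arms have the same distribution. Suppose that $\alpha/\ln\ln T\to\infty$ and $\ln\alpha=o(\ln T)$.*

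*(a) If $\gamma<\gamma_N$, Algorithm 1 is balanced on every $\gamma$-grid with $n_0\to\infty$. If $N\le10$, it is balanced on every grid with $n_0\to\infty$.*

*(b) If $\gamma>\gamma_N$, it is unstable on some $\gamma$-grid with $n_0=\lfloor\alpha\rfloor$. Moreover, there is $\delta>0$ such that on the geometric grid with $n_0\le\alpha$, with high probability, $|x^r|>\delta$ for one of the last $O(\ln\alpha)$ indices $r$.*

*(c) Let $N\ge11$ and let $\gamma$ be sufficiently large in terms of $N$. There is $\delta'>0$ such that on the geometric grid with $n_0\le\alpha$, along horizons whose last batch is not truncated, $|x^M|\ge\delta'$ with high probability.*

Combining (a) and (b) with (1) gives the following.

**Corollary 2.** *With $\alpha=\ln(2T)$ and identical arms, Algorithm 1 is stable on every grid with $n_0\to\infty$ if and only if $N\le10$.*

We begin with a concentration lemma, which holds for arbitrary arms and grids. Put $\ell(k)=\ln(eT/k)$. Let $\mathcal E$ be the event that, for all $i$, all $k\le T$ and all $t_0\le t'\le t\le T$,
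$$e_i(k)^2\le \frac{A\ln(e\,\ell(k))}{\alpha},\tag{3}$$
$$\tfrac12\big(s_i(t)-s_i(t')\big)-A\ln(e\,n_i(t'))\ \le\ n_i(t)-n_i(t')\ \le\ 2\big(s_i(t)-s_i(t')\big)+A\ln(e\,n_i(t')).\tag{4}$$

**Lemma 3.** *For every $\varepsilon>0$ there is $A=A(\varepsilon,N)$ such that $\Pr[\mathcal E]\ge1-\varepsilon$.*

*Proof.* By Hoeffding's maximal inequality, (3) fails for a given arm and some $k\in(T2^{-l-1},T2^{-l}]$ with probability at most $2(e(1+l\ln2))^{-A}$. The sum over $l\ge0$ tends to zero as $A\to\infty$.

For the proportional rule, (4) holds once $A\ge2N$. For the sampling rule, $\exp(n_i-2s_i)$ and $\exp(s_i/2-n_i)$ are positive supermartingales. Let $\tau_k$ be the first time $t\ge t_0$ with $n_i(t)=k$. By Ville's inequality, each supermartingale grows by a factor $(ek)^{A'}$ after $\tau_k$ with probability at most $(ek)^{-A'}$. Take a union bound over $i$ and $k$. If $n_i(t')=k$, start from $\tau_k$ for the lower bound in (4) and from $\tau_{k+1}$ for the upper bound. This gives (4) with $A=1+2A'$. ∎

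For the rest of this section the hypotheses of Theorem 1 are in force. By (3), $\max_r|e^r|\to0$ in probability. Doob's inequality for $\max_{k\le t_r}|D_i(k)|$ also gives
$$\mathbf E\big[\,|e^r|\,\mathbf 1\{|x^r|\le 1/(2N)\}\big]\le C/\sqrt\alpha.\tag{5}$$

Let $Z_1,\dots,Z_N$ be independent standard normal variables, and let $Q_i(p,e)$ be the probability that $i$ maximizes $(Z_j+e_j)/\sqrt{p_j}$ over $j$. Then $q^r=Q(p^r,e^r)$. Let $P$ be the orthogonal projection onto the vectors whose coordinates sum to zero.

**Lemma 4.** *We have $Q_i(p,0)\ge2^{-N}$ and $|Q(p,e)-Q(p,0)|\le|e|$. If $Px=x$ and $|x|\le1/(2N)$, then*
$$Q(u+x,e)=u-\lambda x+\kappa Pe+O(|x|^2+|e|^2),\qquad \kappa=\frac{\mathbf E[G_N]}{N-1}>0.$$
*If $N\ge3$ and $p\ne u$ is a positive probability vector, then $Q(p,0)\ne u$.*

*Proof.* When $e=0$, arm $i$ wins if $Z_i$ is the only positive variable. This gives the first bound. The second is Pinsker's inequality.

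The function $Q$ is smooth, since it integrates a Gaussian density over fixed sets. At $(u,0)$, the derivatives of the log-density with respect to $\ln p_j$ and $e_j$ are $(1-Z_j^2)/2$ and $Z_j$. Therefore
$$\frac{\partial Q_j}{\partial\ln p_j}=\frac{1-\mathbf E[G_N^2]}{2N},\qquad \frac{\partial Q_j}{\partial e_j}=\frac{\mathbf E[G_N]}N.$$
By symmetry and $\sum_iQ_i=1$, each Jacobian equals $\frac N{N-1}P$ times its diagonal entry. Since $d\ln p_j=N\,dx_j$ at $u$, the expansion follows.

Finally, let $f_j$ and $F_j$ be the density and distribution function of $Z_j/\sqrt{p_j}$. For $j\ne i$,
$$\frac{\partial Q_i(p,0)}{\partial\ln p_j}=\frac12\int y\,f_i(y)f_j(y)\prod_{k\ne i,j}F_k(y)\,dy>0,$$
because $f_if_j$ is even and the product is strictly increasing. Take $i$ with the smallest $p_i$. Start from the vector with all coordinates equal to $p_i$, and raise the other coordinates to their actual values. This shows $Q_i(p,0)>1/N$. ∎

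Define
$$\eta_r=1-t_r/t_{r+1},\qquad m_r=1-(1+\lambda)\eta_r.$$
We have $p^{r+1}=(1-\eta_r)p^r+\eta_rq^r+w^r$, where $w^r$ is the increment of $n-s$ over batch $r$, divided by $t_{r+1}$. By (2), $\mathbf E|w^r|\le Ct_r^{-1/2}$. Put $\nu_r=|e^r|+|w^r|$. Whenever $|x^r|\le1/(2N)$, Lemma 4 gives
$$x^{r+1}=m_rx^r+\eta_r\kappa Pe^r+w^r+O(|x^r|^2+|e^r|^2),\tag{6}$$
$$|x^{r+1}-m_rx^r|\le C_0|x^r|^2+\nu_r,\tag{7}$$
where $C_0$ depends only on $N$.

To first order, a batch multiplies the imbalance by $m_r$, and $m_r<-1$ exactly when $t_{r+1}/t_r>\gamma_N$. The next lemma shows that a run of such batches amplifies the noise by the product of its multipliers. The main point is that later noise cannot cancel earlier noise.

**Lemma 5.** *Fix $\rho>1$ and $0<\delta\le\min\{\frac1{2N},\frac1{2C_0},\frac{\rho-1}{2C_0}\}$. Consider a deterministic run of $R$ consecutive batches, re-indexed as $0,\dots,R-1$. Suppose that it starts no earlier than time $\alpha^2$, that $m_r\le-\rho$ throughout, and that $R\to\infty$ with $R=O(\ln\alpha)$. Let*
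$$\Gamma=\prod_{r<R}|m_r|,\qquad \mathcal S=\Big\{\max_{0\le r\le R}|x^r|\le\delta\Big\}.$$

*(i) There is a random variable $V\ge0$ with $\mathbf E V\le C/\sqrt\alpha$ such that $\max_{0\le r\le R}|x^r|\le2\Gamma(|x^0|+V)$ whenever the right side is at most $\delta$.*

*(ii) For each fixed $y\in(0,1]$,*
$$\limsup_{T\to\infty}\ \Pr\big[\mathcal S\text{ and }|x^R|\le y\Gamma/\sqrt\alpha\big]\le Cy.$$

*Here $C$ depends only on $N,\rho,v_0$.*

*Proof.* Let $\Gamma_r=\prod_{l<r}|m_l|$, so that $\rho^r\le\Gamma_r\le\lambda^r$. Let $\tilde\nu_r=\nu_r\mathbf 1\{|x^r|\le\delta\}$. By (2) and (5), $\mathbf E\tilde\nu_r\le C/\sqrt\alpha$.

(i) Take $V=\sum_{r<R}\rho^{-r}\tilde\nu_r$ and $W=|x^0|+V$, and suppose $2\Gamma W\le\delta$. If $|x^l|\le2W\Gamma_l$ for all $l<r$, then (7) gives
$$\frac{|x^r|}{\Gamma_r}\le W+4C_0W^2\sum_{l<r}\Gamma_l\le W+\frac{4C_0W^2\Gamma}{\rho-1}\le2W.$$
The claim follows by induction.

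(ii) Call the event in question $\mathcal S'$. We first run the recursion backwards. On $\mathcal S$, (7) gives
$$|x^{r+1}|\ge\tfrac{1+\rho}2|x^r|-\nu_r\qquad\text{and}\qquad |x^{r+1}|\ge|m_r|(1-C_0|x^r|)|x^r|-\nu_r.\tag{8}$$
With high probability $\sum_{r<R}\tilde\nu_r\le1$. Summing the first inequality in (8) then gives $\sum_{r<R}|x^r|\le C$, and so $\prod_{r<R}(1-C_0|x^r|)\ge c$. The second inequality now shows that on $\mathcal S'$, outside an event of probability $o(1)$,
$$\frac{\sqrt\alpha\,|x^J|}{\Gamma_J}\le Cy+C\sqrt\alpha\sum_{J\le r<R}\rho^{-r}\tilde\nu_r\qquad\text{for all }J\le R.\tag{9}$$
The last term has expectation at most $C\rho^{-J}$.

Fix $J$. By (9), on $\mathcal S'$ we have $x^r=O_P(\alpha^{-1/2})$ for $r\le J$. Hence $w^r$ and the quadratic terms in (6) are $o_P(\alpha^{-1/2})$ there. Put $k_r=\lfloor t_r/N\rfloor$ and $\xi_i^r=D_i(k_r)/\sqrt{k_r}$. On $\mathcal S'$ we have $n_i^r=(1+o_P(1))k_r$, so Kolmogorov's maximal inequality gives $\sqrt\alpha\,e^r=\xi^r+o_P(1)$. Divide (6) by $m_0\cdots m_r$ and sum over $r<J$. On $\mathcal S'$ we obtain
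$$H:=\sqrt\alpha\,x_1^0+\kappa\sum_{r<J}\frac{\eta_r(P\xi^r)_1}{m_0\cdots m_r}=\frac{\sqrt\alpha\,x_1^J}{m_0\cdots m_{J-1}}+o_P(1).\tag{10}$$

We next show that $H$ is unlikely to be small. Every ratio $t_{r+1}/t_r$ in the run exceeds $\gamma_N>1$. So there is a constant $j$ such that $k_{j-1}$ is at least the starting time of the run. Take $J>j$, and let $Y=D_1(k_j)-D_1(k_{j-1})$. The vector $x^0$ does not depend on the rewards summed in $Y$. Thus $H=H'+gY$, where $H'$ is independent of $Y$ and
$$g=\kappa\Big(1-\frac1N\Big)\sum_{r=j}^{J-1}\frac{\eta_r}{m_0\cdots m_r\sqrt{k_r}}.$$
The terms of this sum alternate in sign. Since $\eta_r=(1+|m_r|)/(1+\lambda)$, the ratio of consecutive absolute values is at most
$$\frac{\eta_{r+1}}{|m_{r+1}|\,\eta_r}\le\frac{1+1/\rho}{1+\rho}=\frac1\rho.$$
Hence $|g|\ge c/\sqrt{k_j}$, with $c$ independent of $J$. Also $\operatorname{Var}Y\ge ck_j\to\infty$. By the Berry–Esseen theorem, $\Pr[|H|\le z]\le Cz+o(1)$ for every $z>0$.

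Combine this with (9), (10) and Markov's inequality at level $\rho^{-J/2}$. We get $\limsup\Pr[\mathcal S']\le C(y+\rho^{-J/2})$. Now let $J\to\infty$. ∎

*Proof of Theorem 1(a).* In both cases there is $c\in(0,1/2]$ with $(1+\lambda)\eta_r\le2-2c$ for all $r$ and all large $T$. Hence $|m_r|\le1-2c\eta_r$.

Put $y^r=s(t_r)/t_r-u$ and $d^r=x^r-y^r$. Then $y^0=0$ and $y^{r+1}=(1-\eta_r)y^r+\eta_r(q^r-u)$. By Lemma 4, as long as $|y^r|$ and $|d^r|$ are below a small constant,
$$|y^{r+1}|\le(1-c\eta_r)|y^r|+C\eta_r\big(|d^r|+|e^r|\big).\tag{11}$$
By (2) and (3), $\max_r(|d^r|+|e^r|)\to0$ in probability. With high probability, induction in (11) bounds every $|y^r|$ by $C/c$ times this maximum. This proves balance.

Unrolling (11) also bounds $|y^r|$ by a linear combination of the variables $|d^l|+|e^l|$, with deterministic nonnegative weights of sum at most $C/c$. By (2) and (5), uniformly over deterministic $r$,
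$$x^r=O_P\big(\alpha^{-1/2}+n_0^{-1/2}\big).\tag{12}$$
We use this in the next part. ∎

*Proof of Theorem 1(b).* Let $\rho_0=(1-1/\gamma)(1+\lambda)-1>1$ and $\rho=(1+\rho_0)/2$. Take $\delta$ as in Lemma 5.

On the geometric grid, consider the $R=\lceil\ln\alpha/\ln\rho\rceil$ batches that precede the last one. They start at time $T^{1-o(1)}\ge\alpha^2$, and they satisfy $m_r=-\rho_0+o(1)$. So $\Gamma\ge\alpha$, and $y\Gamma/\sqrt\alpha\ge\delta$ eventually for each $y>0$. Lemma 5(ii) gives $\Pr[\mathcal S]\to0$.

To get instability at time $T$, we end the run just as the imbalance becomes visible. Fix a small $\sigma>0$ and put $R=\lfloor\ln(\sigma\sqrt\alpha)/\ln\rho_0\rfloor$. Take $n_0=\lfloor\alpha\rfloor$, use batches of size one until time $\lceil T\gamma^{-R}\rceil$, and then use the grid points $\lceil T\gamma^{l-R}\rceil$ for $l=1,\dots,R$. This is a $\gamma$-grid. For its last $R$ batches,
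$$\frac{\sigma}{2\rho_0}\le\frac\Gamma{\sqrt\alpha}\le2\sigma.$$
The proof of (a) applies to the batches of size one. By (12), the imbalance at the start of the final run is $O_P(\alpha^{-1/2})$, with bounds that do not depend on $\sigma$. By Lemma 5(i), we can choose $\sigma$ so that $\Pr[\mathcal S]\ge3/4$ for large $T$. Lemma 5(ii) with a small $y$ then gives
$$\Pr\big[\mathcal S\text{ and }|x^M|>y\sigma/(2\rho_0)\big]\ge1/2$$
for large $T$. ∎

*Proof of Theorem 1(c).* By Lemma 4 and compactness, there is $c_N>0$ such that $|Q(p,0)-u|\ge c_N|p-u|$ for all probability vectors with $\min_ip_i\ge2^{-N-1}$. By Lemma 4, (2) and (3), with high probability every $p^r$ with $t_r\ge\alpha^2$ is such a vector, and $\nu_r=o(1)$ uniformly over these $r$.

Let $\gamma>\max\{\gamma_N,2,4/c_N\}$. In each untruncated batch with $t_r\ge\alpha^2$,
$$|x^{r+1}|\ge\big(\eta_rc_N-(1-\eta_r)\big)|x^r|-\nu_r\ge\tfrac{c_N}4|x^r|-o(1).$$
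Put $\delta'=\min\{\delta,c_N\delta/8\}$. If $|x^r|>\delta$, this gives $|x^{r+1}|\ge\delta'$. If $\delta'\le|x^r|\le\delta$, the first inequality in (8) gives the same conclusion. So after the exit provided by (b), the imbalance never falls below $\delta'$. ∎

**Remark (the original algorithms).** The algorithms of [KZ21] also prune arm $i$ when $q_i^r<\max_jq_j^r/\beta$. Fix $\beta>1$ and take $\delta$ small. With high probability, no arm is pruned as long as $|x^r|\le\delta$. The pruned and unpruned runs therefore agree up to the first exit from this ball. So Theorem 1(a), Theorem 1(b) and Theorem 6 below also hold with pruning.

Part (a) also holds for their choice $n_0=1$, under the proportional rule on a geometric grid with integer $\gamma<\gamma_N$. Indeed, $|e_i(k)|\le\sqrt{k/\alpha}$, so any fixed number of initial batches is split exactly evenly once $\alpha$ is large. We can then start (11) from a slowly growing index.

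## 3 The Minimax Grid

We now consider the schedule of Batched-TS-I. Its first batch is split evenly, as in the experiments of [KZ21]. Let $M=\log_2\log_2T+O(1)$ and $a=T^{1/(2-2^{-M})}$. The grid is
$$t_r=N\big\lfloor a^{2-2^{-r}}/N\big\rfloor\quad(0\le r<M),\qquad t_M=T.$$
For $N\ge11$ almost every batch overshoots. There are few batches, however, and the noise may not have time to grow.

**Theorem 6.** *Let $\alpha=\ln(2T)$ and let the arms be identical. On this grid, Algorithm 1 is balanced if $N\le18$. If $N\ge19$, there is $\delta>0$ such that $\max_r|x^r|>\delta$ with high probability.*

*Proof.* Theorem 1(a) covers $N\le10$, so assume $\lambda>1$. Since $\ln a\ge c\,2^M$,
$$1-\eta_r\le2a^{-2^{-r-1}}\le2\exp(-c\,2^{M-r}).$$
Recall that $m_r=-\lambda+(1+\lambda)(1-\eta_r)$. For a large constant $K$, the first $R=M-K$ batches therefore satisfy the hypotheses of Lemma 5 with $\rho=(1+\lambda)/2$ and $x^0=0$. As $\sum_r(1-\eta_r)=O(1)$, we have $\Gamma=\Theta(\lambda^M)$. As $\alpha=\Theta(2^M)$,
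$$\Gamma/\sqrt\alpha=\Theta\big((\lambda/\sqrt2)^M\big).$$

If $N\le18$, this tends to zero by (1). Lemma 5(i) gives $\max_{r\le R}|x^r|\to0$ in probability, and (7) extends this through the last $K$ batches. If $N\ge19$, the ratio tends to infinity, and Lemma 5(ii) gives $\Pr[\mathcal S]\to0$. ∎

## 4 Inference

We return to arbitrary arms. Let $\hat v_i$ be the sample variance of arm $i$ at time $T$.

**Theorem 7.** *Let $\alpha\to\infty$ and $\alpha=o(T)$. Assume one of the following.*

*(i) The grid is a $\gamma$-grid for some constant $\gamma$, with $1\le n_0\le\alpha$. The means are arbitrary.*

*(ii) The means are equal and $\alpha/\ln\ln T\to\infty$. The grid is arbitrary, subject to $t_0=o(T)$.*

*Then, under Algorithm 1,*
$$\Big(\sqrt{n_i(T)/\hat v_i}\ \big(\hat\mu_i^M-\mu_i\big)\Big)_{i\le N}\ \Longrightarrow\ \mathcal N(0,I_N).$$
*In case (i), every arm with $T\Delta_i^2/\alpha\to\infty$ also satisfies*
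$$n_i(T)=(2+o_P(1))\,\frac{\alpha}{\Delta_i^2}\ln\frac{T\Delta_i^2}{\alpha}.$$

The instance may depend on $T$, so in case (i) the convergence is uniform over all instances with variances at least $v_0$. The theorem also covers all the unstable and unbalanced cases of Theorems 1 and 6.

**Analysis.** We show that clearly suboptimal arms have asymptotically deterministic counts. The other counts may be random, but they can be forecast from an arbitrarily small initial fraction of the data.

Fix $\varepsilon>0$ and the event $\mathcal E$ of Lemma 3. Constants may now depend on $A$ and $\gamma$. Taking $t'=t_0$ in (4) gives $n_i(t)\ge c\,s_i(t)$ on $\mathcal E$. Let arm $1$ be optimal, and put
$$b_i=\alpha/\Delta_i^2\in[\alpha,\infty],\qquad z_i(k)=\sqrt{k/b_i}-e_i(k),\qquad h_i(k)=\Phi(-z_i(k)).$$
Thus $h_i(n_i^r)$ is the probability that $X_i>\mu_*$ in batch $r$. The next two lemmas concern case (i), where $t_{r+1}\le(\gamma+1)t_r$.

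**Lemma 8.** *Let $\theta=8NA/\alpha$. On $\mathcal E$, for large $T$ and all $i,r$,*
$$n_i^r\ge\min\{b_i,\ c\,t_r\,\ell(t_r)^{-\theta}\},\qquad q_i^r\ge c\,\ell(t_r)^{-\theta}\,h_i(n_i^r).$$

*Proof.* Let $\psi(k)$ be the square root of the right side of (3). Call arm $i$ *open* at index $r$ if $\sqrt{n_i^r/b_i}\le1+\psi(n_i^r)$. Arm $1$ is always open. Since $\psi$ is decreasing, an open arm was open at all earlier indices. Let $\underline n_r$ be the smallest count of an open arm.

An arm that is not open has $n_i^r>b_i$ and $h_i\le1/2$. An open arm has $|z_i|\le1+2\psi(\underline n_r)$. Since $\Phi(-z)\ge ce^{-z^2}$ for $z\ge0$, both $h_i$ and $1-h_i$ are then at least $c\,\ell(\underline n_r)^{-8A/\alpha}$. Now use $q_i^r\ge h_i\prod_{j\ne i}(1-h_j)$. We get
$$q_i^r\ge c\,\ell(\underline n_r)^{-\theta}h_i(n_i^r)\ \text{ for every arm},\qquad q_i^r\ge c\,\ell(\underline n_r)^{-\theta}\ \text{ for every open arm}.$$
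Hence, for a constant $c_0\le1$,
$$\underline n_r\ge c_0\Big(t_0+\sum_{l<r}(t_{l+1}-t_l)\,\ell(\underline n_l)^{-\theta}\Big).\tag{13}$$

For $\theta\le1/2$ we have $\ell(k)^{-\theta}\ge\sqrt{k/T}$. Also $(t_{l+1}-t_l)t_l\ge(t_{l+1}^2-t_l^2)/(\gamma+2)$. Induction in (13) therefore gives
$$\underline n_r\ge\Big(\frac{c_0}{\gamma+2}\Big)^2\,\frac{t_r^2}T.$$
So $\ell(\underline n_r)\le C\ell(t_r)$, which proves the bound on $q_i^r$.

The batches $l<r$ with $t_{l+1}>t_r/2$ have $\ell(t_l)\le C\ell(t_r)$. Their lengths, together with $t_0$, sum to at least $t_r/2$. Thus (13) gives $\underline n_r\ge c\,t_r\,\ell(t_r)^{-\theta}$. ∎

**Lemma 9.** *Suppose $L=\ln(T/b_i)\to\infty$. On $\mathcal E$, outside an event of probability $o(1)$, we have $n_i(T)=(2+o(1))b_iL$. Moreover, for each fixed $\zeta>0$, $q_i^r\to0$ uniformly over $t_r\ge\zeta T$.*

*Proof.* We drop the index $i$ and write $\Lambda$ for any deterministic factor $L^{o(1)}$. For $t_r\ge b$, Lemma 8 gives
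$$n^r\ge b/\Lambda,\qquad n_1^r\ge t_r/\Lambda,\qquad q^r\ge h(n^r)/\Lambda.\tag{14}$$
By (3), $e_j(k)^2=o(\ln L)$ uniformly over all arms $j$ and all $b/L\le k\le T$.

*Step 1: $h$ decays in the count.* We claim that
$$h(n)\le\Lambda\,e^{-(n-k)/(4b)}\,h(k)\qquad\text{for }b/L\le k\le n\le3bL.\tag{15}$$
Apply Hoeffding's lemma and Ville's inequality to $\exp(\pm\Delta D(k)-k\Delta^2/8)$. Except with probability $2(3L+1)L^{-2}$, every multiple $k_0\le3bL$ of $\lceil b\rceil$ and every $j\ge0$ satisfy
$$|D(k_0+j)-D(k_0)|\le j\Delta/8+2(\ln L)/\Delta.$$
Using the largest such $k_0\le k$, we get $D(n)-D(k)\le(n-k+2b)\Delta/8+4(\ln L)/\Delta$. Since $z(k)^2=k/b-2\Delta D(k)/\alpha+e(k)^2$, it follows that
$$z(n)^2-z(k)^2\ge\frac{3(n-k)}{4b}-o(\ln L).$$
The same holds for the positive parts $z_+$, because $z(k)\ge-|e(k)|$. In particular $1+z_+(k)\le\Lambda(1+z_+(n))$. The estimate $\Phi(-z)=\Theta\big(e^{-z_+^2/2}/(1+z_+)\big)$ now gives (15).

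*Step 2: the lower bound.* We claim that
$$t_r\,h(n^r)\le\Lambda b\qquad\text{whenever }n^r\le3bL.\tag{16}$$
The initial pulls and the batches starting before time $b$ have total length $O(b)$, since $n_0\le\alpha\le b$. Group the other batches $l<r$ by the value $j=\lfloor(n^r-n^l)/b\rfloor$.

Group $j$ is a time interval in which the arm is pulled at most $(j+1)b$ times. By (4), $s$ increases by at most $\Lambda(j+1)b$ in this interval. By (14) and (15), $q^l\ge e^{j/4}h(n^r)/\Lambda$ throughout it. Its length is therefore at most $\Lambda(j+1)e^{-j/4}b/h(n^r)$. Summing over $j$ proves (16).

Suppose $n(T)\le(2-\sigma)bL$ for a fixed $\sigma>0$. Then $T\,h(n(T))\ge b\,e^{\sigma L/2-o(L)}$, which contradicts (16) for large $T$.

*Step 3: an upper bound on $q^r$.* Put $\tau=t_r/b$. We claim that
$$q^r\le C\big(h(n^r)+\tau^{-2}\big)\qquad\text{whenever }\tau\ge\sqrt L.\tag{17}$$
Let $z=z(n^r)$. The claim is trivial if $z\le1$. Otherwise $n^r\le\Lambda bz^2$. By (14), $g=\sqrt{n^r/n_1^r}$ is at most $\omega z$, where $\omega=\Lambda/\sqrt\tau$. Comparing the arm with arm $1$ alone,
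$$q^r\le\Phi\Big(-\frac{z+g\,e_1^r}{\sqrt{1+g^2}}\Big)\le\Phi\Big(-\frac{(1-\omega|e_1^r|)\,z}{\sqrt{1+\omega^2z^2}}\Big).$$
The last fraction is increasing in $z$, so we may replace $z$ by $z_0=\min\{z,2\sqrt{\ln\tau}\}$. Since $\tau\ge\sqrt L$, the quantities $\Lambda$, $|e_1^r|$ and $z_0$ are all at most $\tau^{o(1)}$. The fraction is then at least $z_0-\tau^{-1/3}$. Hence $q^r\le C\Phi(-z_0)$, which gives (17).

*Step 4: the upper bound.* Consider a batch that starts with $n^r\le3bL$. If $t_r<b\sqrt L$, its length is $O(b\sqrt L)$. Otherwise, by (16) and (17), it increases $s$ by at most $\Lambda b$. In both cases (4) shows that it adds $o(bL)$ pulls.

Fix $\sigma\in(0,1/2)$. At the first grid point with $n^r\ge(2+\sigma)bL$, if there is one, the count is therefore $(2+\sigma+o(1))bL$. From then on $z\ge\sqrt{2L}$, so $h\le b/T$. By (17), the total further increase of $s$ is at most
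$$O(b\sqrt L)+Cb+C\sum_{r:\,t_r\ge b}(t_{r+1}-t_r)(b/t_r)^2=O(b\sqrt L).$$
By (4), $n(T)\le(2+\sigma+o(1))bL$.

In particular (16) holds for all $r$. Together with (17), it gives $q^r\le\Lambda b/t_r\le\Lambda e^{-L}/\zeta\to0$ for $t_r\ge\zeta T$. ∎

*Proof of Theorem 7.* The formula for $n_i(T)$ follows from Lemma 9, since $\varepsilon$ is arbitrary. For normality, it suffices to treat subsequences along which each arm is either *near*, meaning that $T/b_i$ is bounded, or *far*, meaning that $T/b_i\to\infty$.

Fix a small $\zeta>0$. On $\mathcal E$, every near arm satisfies
$$n_i^r\ge c_\zeta T\quad\text{for }t_r\ge\zeta T,\qquad n_i(T)\ge c_1T,$$
where $c_1$ does not depend on $\zeta$. In case (i) this follows from Lemma 8. In case (ii), (3) and Lemma 4 give $q_i^r\ge2^{-N-1}$ for all $r$, and we use $n_i\ge c\,s_i$. We take $\zeta<c_1/2$.

*The forecast.* In this part, vectors are indexed by the near arms. Let $F_i(y)$ be the probability that $i$ maximizes
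$$-\Delta_j\sqrt{T/\alpha}+Z_j\big/\sqrt{\max\{y_j,c_\zeta\}}$$
over the near arms $j$. Two normal laws with the same mean and variances $v,v'$ are at total variation distance $O(|\ln(v/v')|)$. So $F$ is Lipschitz, with a constant $C_\zeta$ that does not depend on $T$.

For $t_r\ge\zeta T$, the noise $e_i^r$ of each near arm is $o(1)$ by (3). The far arms win with probability $o(1)$ by Lemma 9. Hence $q^r=F(n^r/T)+o_P(1)$ on $\mathcal E$, uniformly over these $r$.

Let $r_0$ be the last index with $t_{r_0}\le\zeta T$. Define
$$y^{r_0+1}=\frac{n^{r_0}+(t_{r_0+1}-t_{r_0})\,q^{r_0}}T,\qquad y^{r+1}=y^r+\frac{t_{r+1}-t_r}T\,F(y^r)\quad(r>r_0).$$
These vectors are known at time $t_{r_0}$. By (2), on $\mathcal E$ and uniformly over $r>r_0$,
$$\Big|\frac{n^r}T-y^r\Big|\le o_P(1)+C_\zeta\sum_{r_0<l<r}\frac{t_{l+1}-t_l}T\,\Big|\frac{n^l}T-y^l\Big|.$$
The discrete Gronwall inequality gives $n^M/T-y^M=o_P(1)$ on $\mathcal E$.

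*The limit.* Put $K=\lfloor\zeta T\rfloor$. For near arms, let
$$k_i=\lceil T\max\{y_i^M,c_1\}\rceil,\qquad U_i=\frac{D_i(k_i)-D_i(K)}{\sqrt{v_i(k_i-K)}}.$$
For far arms, let $k_i=\lceil2b_i\ln(T/b_i)\rceil$ and $U_i=D_i(k_i)/\sqrt{v_ik_i}$. On $\mathcal E$ we have $n_i(T)=(1+o_P(1))k_i$ for every arm.

Let $\mathcal G$ be the $\sigma$-field generated by the algorithm's internal randomness, all rewards of the far arms, and the first $K$ rewards of each near arm. Every $k_i$ is $\mathcal G$-measurable. Given $\mathcal G$, the near $U_i$ are independent normalized sums of at least $c_1T/2$ i.i.d. terms. The far $U_i$ are $\mathcal G$-measurable, and they are independent normalized sums of deterministic lengths tending to infinity. The Berry–Esseen theorem gives $U\Rightarrow\mathcal N(0,I_N)$.

Now apply Kolmogorov's maximal inequality around $k_i$, conditionally on $\mathcal G$ for the near arms. On $\mathcal E$,
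$$\frac{D_i(n_i(T))}{\sqrt{v_i\,n_i(T)}}=\frac{D_i(k_i)}{\sqrt{v_ik_i}}+o_P(1).$$
The first term on the right differs from $U_i$ by at most $2\sqrt{\zeta/c_1}$ in expected absolute value. Let $T\to\infty$, then $\zeta\to0$, and then $\varepsilon\to0$. This proves the theorem with $v_i$ in place of $\hat v_i$.

Finally, $n_i(T)\to\infty$ in probability. Hoeffding's inequality for the first two sample moments, with a union bound over large sample sizes, gives $\hat v_i/v_i\to1$ in probability. ∎

## 5 Concluding Remarks

Variance inflation makes the noise in each batch negligible, but a sequence of fast-growing batches can amplify it to constant size. The constant $\lambda_N$ decides when this happens. The amplification takes many batches, so the noise that determines the final counts comes from a vanishing fraction of the data. This is why the sample means remain normal.

Our results are asymptotic, with $N$ fixed. At $N=11$ in Theorem 1 and $N=19$ in Theorem 6, the amplification only just exceeds the critical rate, so we expect the effect to require more arms at practical horizons. We have not treated the boundary case $\gamma=\gamma_N$, or inference after pruning. Theorem 1(a) concerns identical arms and a balanced start. We do not know whether ten tied arms also regain balance from an arbitrary start on every grid whose number of batches and ratio $T/t_0$ both diverge.
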